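# Approximate Symmetric Tensor Rank without Symmetrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ergür, Rebollo Bueno and Valettas showed that, in any suitably normalized norm with type-2 constant $T$, a real symmetric tensor $f$ lies within $\varepsilon$ of a tensor of symmetric rank at most $4T^2\|f\|_*^2/\varepsilon^2$. We give a shorter proof, which uses only the pigeonhole principle, Jensen's inequality and the definition of $T$. It replaces the constant $4$ by $2$, and we show that $2$ is optimal in every degree $d\ge2$. We also include short proofs of their other rank estimates.

## 1. Introduction

The rank of a symmetric tensor is hard to compute and typically grows quickly with the number of variables. If a small error is allowed, the number of rank-one terms needed is controlled by norms instead. Ergür, Rebollo Bueno and Valettas [ERV22] studied this through the following two notions. We write $P_{n,d}$ for the space of real symmetric $d$-tensors on $\mathbb R^n$, and $q_v:=v^{\otimes d}$ for $v\in S^{n-1}$. The tensors $q_v$ span $P_{n,d}$.

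**Definition 1.1** (Symmetric rank). For $f\in P_{n,d}$, $\operatorname{srank}(f)$ is the least number of tensors $q_v$ whose span contains $f$. In particular, $\operatorname{srank}(0)=0$.

**Definition 1.2** (Approximate symmetric rank). For a norm $\|\cdot\|$ on $P_{n,d}$ and $\varepsilon>0$, put
$$\operatorname{srank}_{\|\cdot\|,\varepsilon}(f):=\min\{\operatorname{srank}(h):\|f-h\|\le\varepsilon\}.$$

The question posed in [ERV22] is to bound this quantity for a given norm. Their general answer is [ERV22, Theorem 4.1], the estimate quoted in the abstract, and we take it as the main theorem. Its usual proof is Maurey's symmetrization argument. Our contribution is a proof that needs no symmetrization (Theorem 4.1) and gives the optimal constant (Theorem 4.2).

The other principal result, [ERV22, Theorem 3.1], concerns $L_r$-norms only. We include a proof that is shorter than the one given there, but this argument is classical and we do not claim to improve on it. We do not revisit the running times of the algorithms in [ERV22].

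Section 2 fixes notation. Sections 3 and 4 prove the two theorems, numbered as in [ERV22], and are independent of each other. Section 5 deduces the remaining rank estimates of [ERV22].

## 2. Mathematical Concepts

Both proofs start from a restatement of Definition 1.2. If $R=\operatorname{srank}_{\|\cdot\|,\varepsilon}(f)$, then
$$\|f-h\|>\varepsilon\quad\text{whenever}\quad \operatorname{srank}(h)<R. \tag{1}$$

### 2.1. Euclidean and functional norms

The Hilbert–Schmidt inner product is the standard inner product of tensors, viewed as arrays with $n^d$ entries. Thus $\|q_v\|_{\rm HS}=1$. A tensor $g$ defines the function $g(v):=\langle g,q_v\rangle_{\rm HS}$ on $S^{n-1}$. Its $L_r$-norm for the uniform probability measure is denoted by $\|g\|_r$, so that
$$\|g\|_r\le\|g\|_\infty=\max_{v\in S^{n-1}}|g(v)|\le\|g\|_{\rm HS}.$$

### 2.2. Nuclear norm

The nuclear norm $\|\cdot\|_*$ is the norm whose unit ball is $\operatorname{conv}\{\pm q_v:v\in S^{n-1}\}$. Reading convex coefficients as probabilities, we see that every $f$ with $\|f\|_*\le1$ is the mean of a random tensor with finitely many values, each of the form $\pm q_v$.

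### 2.3. Type-2 constant

Let $\xi_1,\xi_2,\dots$ be independent uniform signs. The type-2 constant of a norm is the least $T$ such that
$$\mathbb E_\xi\Big\|\sum_i\xi_ix_i\Big\|^2\le T^2\sum_i\|x_i\|^2$$
for all finite families $(x_i)$. Expanding the square shows that $T=1$ for a Euclidean norm. For any norm, the Cauchy–Schwarz inequality gives
$$\mathbb E_\xi\Big\|\sum_{i=1}^N\xi_ix_i\Big\|\le T\sqrt N\qquad\text{if }\|x_1\|,\dots,\|x_N\|\le1. \tag{2}$$

## 3. Approximate Rank Estimate via Deflation

**Theorem 3.1.** *Let $r\in[2,\infty]$, $f\in P_{n,d}$ and $\varepsilon>0$. Then*
$$\operatorname{srank}_{\|\cdot\|_r,\varepsilon}(f)\le\frac{\|f\|_{\rm HS}^2}{\varepsilon^2}.$$

### 3.1. Removing one term at a time

*Proof of Theorem 3.1.* Let $R$ be the left-hand side. Put $g_0=f$ and $g_{k+1}=g_k-g_k(v_k)q_{v_k}$, where $v_k$ maximizes $|g_k|$ on the sphere. Then $\operatorname{srank}(f-g_k)\le k$. For $0\le k<R$, Pythagoras' theorem and (1) give
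$$\|g_k\|_{\rm HS}^2-\|g_{k+1}\|_{\rm HS}^2=\|g_k\|_\infty^2\ge\|g_k\|_r^2>\varepsilon^2.$$
Summing over these $k$ yields $\|f\|_{\rm HS}^2\ge R\varepsilon^2$. ∎

### 3.2. Comparison with earlier results

The proof in [ERV22, Lemma 3.4] projects $f$ onto a growing flag of subspaces, which the rank bound does not require. The iteration above is matching pursuit [MZ93]. It underlies the weak regularity lemma [FK99] and was applied to tensors in [FKKV05].

## 4. Approximate Rank Estimate via the Rarer Sign

**Theorem 4.1.** *Let $\|\cdot\|$ be a norm on $P_{n,d}$ with type-2 constant $T$, and assume that $\|q_v\|\le1$ for all $v\in S^{n-1}$. Then every $f\in P_{n,d}$ and $\varepsilon>0$ satisfy*
$$\operatorname{srank}_{\|\cdot\|,\varepsilon}(f)\le\frac{2T^2\|f\|_*^2}{\varepsilon^2}.$$

The hypotheses are those of [ERV22, Theorem 4.1], and the bound is half as large. The constant cannot be lowered further.

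**Theorem 4.2.** *Let $d\ge2$ and $c<2$. There exist $n$, a norm on $P_{n,d}$ as in Theorem 4.1, a tensor $f$ and $\varepsilon>0$ such that*
$$\operatorname{srank}_{\|\cdot\|,\varepsilon}(f)>\frac{c\,T^2\|f\|_*^2}{\varepsilon^2}.$$

Section 4.1 contains the whole proof of Theorem 4.1. Theorem 4.2 is proved in Section 4.2.

### 4.1. Keeping the rarer sign

The idea is that a signed sum of samples already contains an approximation to $f$. The terms with the more frequent sign average to a large multiple of $f$, and the remaining terms form a tensor of small rank.

*Proof of Theorem 4.1.* Let $R=\operatorname{srank}_{\|\cdot\|,\varepsilon}(f)$. We may assume that $R\ge1$ and, after scaling $f$ and $\varepsilon$ together, that $\|f\|_*=1$. Take independent random tensors $Z_1,\dots,Z_{2R-1}$ of the form $\pm q_v$ with mean $f$, as in Section 2.2.

Fix any signs $\xi_1,\dots,\xi_{2R-1}$. The rarer sign occupies a possibly empty set $I$ of fewer than $R$ indices, and the other sign occurs $k\ge R$ times. By Jensen's inequality in the variables $(Z_i)_{i\notin I}$, and then by (1),
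$$\mathbb E_Z\Big\|\sum_{i=1}^{2R-1}\xi_iZ_i\Big\|\;\ge\;\mathbb E_Z\Big\|kf-\sum_{i\in I}Z_i\Big\|\;=\;k\,\mathbb E_Z\Big\|f-\frac1k\sum_{i\in I}Z_i\Big\|\;>\;R\varepsilon. \tag{3}$$
Averaging over the signs and using (2), we get $T\sqrt{2R-1}>R\varepsilon$. Hence $R<2T^2/\varepsilon^2$. ∎

**Remark 4.3.** The proof also gives a sampling procedure. For $\|f\|_*=1$ and any $m\ge1$, draw $2m-1$ samples and $2m-1$ random signs, and output $h=\frac1k\sum_{i\in I}Z_i$. Then $\operatorname{srank}(h)<m$. The first inequality in (3), together with (2), gives $\mathbb E\|f-h\|\le T\sqrt{2m-1}/m$.

### 4.2. Optimality of the constant

We use one standard consequence of the Efron–Stein inequality [BLM13, Corollary 3.2].

**Fact 4.4.** If $F$ is a function of finitely many independent random variables, and changing the $i$-th variable changes $F$ by at most $c_i$, then $\operatorname{Var}F\le\frac14\sum_ic_i^2$.

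*Proof of Theorem 4.2.* We begin with $d=2$, where tensors are symmetric matrices and $q_v=vv^{\mathsf T}$. Fix an integer $s\ge4$, and put $m=s^4$ and $n=s^5$. Define
$$\varphi(A):=\frac1s\max_P\operatorname{tr}(PA),\qquad \|A\|:=\max\{\|A\|_{\rm HS},\ |\operatorname{tr}A|,\ \varphi(A),\ \varphi(-A)\},$$
where $P$ ranges over orthogonal projections of rank at most $m$. The function $\varphi$ is nonnegative and sublinear, so $\|\cdot\|$ is a norm. Moreover, $\|q_v\|=1$ for all $v$. Let $f=I_n/n$ and $\varepsilon=1/(s+3)$. Since $f$ is the average of $q_{e_1},\dots,q_{e_n}$, we have $\|f\|_*\le1$.

*Step 1: The approximate rank exceeds $m$.* Let $h$ have matrix rank at most $m$, let $P$ project onto its range, and put $A=f-h$. Since $(I_n-P)h=0$,
$$1-\frac1s\le\operatorname{tr}\big((I_n-P)A\big)\le|\operatorname{tr}A|+s\,\varphi(-A)\le(1+s)\|A\|.$$
Therefore $\|f-h\|\ge\frac{s-1}{s(s+1)}>\varepsilon$, where the last inequality uses $s\ge4$.

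*Step 2: The type-2 constant is at most $s/\sqrt2+2$.* Let $Y=\sum_i\xi_iA_i$ with $\sum_i\|A_i\|^2=1$. Expanding the squares gives $\mathbb E\|Y\|_{\rm HS}^2\le1$ and $\mathbb E(\operatorname{tr}Y)^2\le1$.

Write $Y=Y_+-Y_-$ for the spectral decomposition into positive and negative parts. These parts are orthogonal, and they have the same distribution because $Y$ and $-Y$ do. Hence $\mathbb E\|Y_+\|_{\rm HS}^2\le\frac12$. Every admissible $P$ satisfies
$$\operatorname{tr}(PY)\le\operatorname{tr}(PY_+)\le\sqrt m\,\|Y_+\|_{\rm HS},$$
so $\mu:=\mathbb E\varphi(Y)=\mathbb E\varphi(-Y)\le s/\sqrt2$.

By sublinearity, flipping $\xi_i$ changes $\varphi(\pm Y)$ by at most $2\|A_i\|$. Fact 4.4 then gives $\operatorname{Var}\varphi(\pm Y)\le1$. Now $\|Y\|\le\mu+W$, where
$$W:=\Big(\|Y\|_{\rm HS}^2+(\operatorname{tr}Y)^2+(\varphi(Y)-\mu)^2+(\varphi(-Y)-\mu)^2\Big)^{1/2}.$$
Since $\mathbb EW^2\le4$, we obtain $(\mathbb E\|Y\|^2)^{1/2}\le s/\sqrt2+2$.

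Steps 1 and 2 settle the case $d=2$, because
$$\frac{\varepsilon^2\operatorname{srank}_{\|\cdot\|,\varepsilon}(f)}{T^2\|f\|_*^2}\ge\frac{s^4}{(s+3)^2\,(s/\sqrt2+2)^2}\longrightarrow2\qquad(s\to\infty). \tag{4}$$

*Step 3: Higher degrees.* For $d\ge3$, let $b>0$ be the maximum of $t^{d-2}(1-t^2)$ on $[0,1]$, attained at $t_0$. Define a linear map $L:P_{n+1,d}\to P_{n,2}$ by
$$(Lg)_{ij}=b^{-1}g_{i,j,n+1,\dots,n+1}\qquad(1\le i,j\le n).$$
For a unit vector $v=(u,t)\in\mathbb R^n\times\mathbb R$, the matrix $Lq_v=b^{-1}t^{d-2}uu^{\mathsf T}$ has rank at most $1$ and norm at most $1$. Thus the norm $\|g\|':=\max\{\|g\|_{\rm HS},\|Lg\|\}$ satisfies $\|q_v\|'=1$. Bounding the square of the maximum by the sum of the squares shows that its type-2 constant is at most $\sqrt{1+T^2}$.

Let $f'$ be the average of the tensors $q_{v_i}$, where $v_i=(\sqrt{1-t_0^2}\,e_i,\,t_0)$ for $1\le i\le n$. Then $\|f'\|_*\le1$ and $Lf'=f$. If $\operatorname{srank}(h)\le m$, then $Lh$ has rank at most $m$, so Step 1 gives $\|f'-h\|'\ge\|f-Lh\|>\varepsilon$. Replacing $T^2$ by $1+T^2$ does not change the limit in (4). ∎

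### 4.3. Comparison with earlier results and an open problem

Sampling from a convex decomposition is Maurey's idea [Pis81]. The shortest earlier proof we know for general norms is the one in [ERV22, Lemma 4.3]. Recent concise versions appear in [Iva26, Lemma 2.2] and [IK26, Section 3.1]. For $\|f\|_*=1$, it takes a sample $Z_1,\dots,Z_m$ and an independent copy $Z_1',\dots,Z_m'$, and estimates
$$\mathbb E\Big\|\sum_i(Z_i-f)\Big\|\le\mathbb E\Big\|\sum_i(Z_i-Z_i')\Big\|=\mathbb E\Big\|\sum_i\xi_i(Z_i-Z_i')\Big\|\le2\,\mathbb E\Big\|\sum_i\xi_iZ_i\Big\|\le2T\sqrt m.$$

Our proof keeps only the first and last of these four steps, namely Jensen's inequality and (2). It does not pair up two samples, compare their distributions, or split the sum by the triangle inequality. It also avoids rounding: the chain above yields $\lceil4T^2/\varepsilon^2\rceil$ terms, slightly more than the bound stated in [ERV22].

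The shortcut is available because Maurey's lemma produces an average of samples, which is more than a rank bound needs. The coefficients of our approximant add up to $|I|/k<1$.

Two earlier ideas are close to ours. Keeping the smaller class of a signing is the basic step of discrepancy rounding [LSV86]. Reis and Rothvoss [RR22, Lemmas 12 and 13] use it for approximate Carathéodory bounds, by iterating over dyadic scales and summing the errors. In (3), averaging out the larger class returns $f$ itself, so one step suffices. Viewing random signs as a splitting of the sample is also familiar from the comparison of Rademacher complexity with maximum discrepancy [BM02].

We do not know of an earlier appearance of the argument (3) or of the sharp constant $2$. The optimality of the exponent in Maurey's lemma is treated in [IK26].

The examples in Theorem 4.2 have $T\to\infty$. For Euclidean norms, the classical variance computation gives the better bound $\lceil\|f\|_*^2/\varepsilon^2\rceil$. We do not know what happens between these two cases.

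**Open Problem 4.5.** For fixed $\tau>1$, find the best constant in Theorem 4.1 among norms with $T\le\tau$.

## 5. An Application to the Hilbert–Schmidt and Uniform Norms

There are two further rank estimates in [ERV22]. Their Theorem 4.7 gives $8d^2\|f\|_*^2/\varepsilon^2$ for the $L_\infty$-norm, using Talagrand's comparison principle. Their Corollary 5.2 gives $8\|f\|_*^2/\varepsilon^2$ for the Hilbert–Schmidt norm, using the Frank–Wolfe method. Both follow from part (a) below. Part (b) comes from approximating in two stages, a standard device in sparse approximation.

**Corollary 5.1.** *Let $f\in P_{n,d}$ and $\varepsilon>0$. Then:*

(a) $\operatorname{srank}_{\|\cdot\|_\infty,\varepsilon}(f)\le\operatorname{srank}_{\|\cdot\|_{\rm HS},\varepsilon}(f)\le2\|f\|_*^2/\varepsilon^2$;

(b) $\operatorname{srank}_{\|\cdot\|_\infty,\varepsilon}(f)\le2\sqrt2\,\|f\|_*/\varepsilon$.

*Proof.* Part (a) follows from $\|\cdot\|_\infty\le\|\cdot\|_{\rm HS}$ and Theorem 4.1 with $T=1$.

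For (b), assume $f\ne0$ and let $\eta>0$. By (a), some $h$ of symmetric rank at most $2\|f\|_*^2/\eta^2$ satisfies $\|f-h\|_{\rm HS}\le\eta$. By Theorem 3.1, the remainder $f-h$ is within $\varepsilon$, in the $L_\infty$-norm, of a tensor of symmetric rank at most $\eta^2/\varepsilon^2$. Add the two approximants and choose $\eta^2=\sqrt2\,\varepsilon\|f\|_*$. ∎

## References

[BLM13] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.

[BM02] P. L. Bartlett and S. Mendelson, *Rademacher and Gaussian complexities: risk bounds and structural results*, J. Mach. Learn. Res. 3 (2002), 463–482.

[ERV22] A. A. Ergür, J. Rebollo Bueno and P. Valettas, *Approximate real symmetric tensor rank*, arXiv:2207.12529.

[FK99] A. Frieze and R. Kannan, *Quick approximation to matrices and applications*, Combinatorica 19 (1999), 175–220.

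[FKKV05] W. Fernandez de la Vega, R. Kannan, M. Karpinski and S. Vempala, *Tensor decomposition and approximation schemes for constraint satisfaction problems*, Proc. 37th ACM STOC (2005), 747–754.

[IK26] G. Ivanov and V. Kadets, *Optimality of no-dimensional bounds in Banach spaces*, arXiv:2607.04093.

[Iva26] G. Ivanov, *On Banach spaces with the Helly approximation property*, arXiv:2603.22743.

[LSV86] L. Lovász, J. Spencer and K. Vesztergombi, *Discrepancy of set-systems and matrices*, European J. Combin. 7 (1986), 151–160.

[MZ93] S. Mallat and Z. Zhang, *Matching pursuits with time-frequency dictionaries*, IEEE Trans. Signal Process. 41 (1993), 3397–3415.

[Pis81] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. No. V, École Polytechnique.

[RR22] V. Reis and T. Rothvoss, *Approximate Carathéodory bounds via discrepancy theory*, arXiv:2207.03614.
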